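# Worst-Case Error Bounds on Most Frames for Sparse Signal Sequence Recovery with a Periodic Measurement Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal recovery of a sequence of $S$-sparse vectors of length $m$, whose support gains and loses at most $S_a$ indices per frame, in noise with a known norm bound $\epsilon$. An $O(\epsilon)$ error in every frame of every such sequence requires order $S\log(m/S)$ measurements per frame. We show that the logarithm disappears if a few frames may be lost and the sensor cycles through $L$ fixed matrices.

For each $\delta\in(0,1]$ there are constants $c,C,K$ with the following property. If $C\log(em/S)\le L\le cS/S_a$, then $(2+\delta)S$ measurements per frame and an efficient causal decoder give error at most $K\epsilon$ in all but $C\log(em/S)$ frames of each period. The matrices are drawn at random once. With high probability the guarantee then holds for all time, and for all signals and noise, including those chosen with knowledge of the matrices. It needs no initial support estimate and no condition on signal magnitudes.

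If at most $S_a$ nonzero entries per frame have magnitude at most $15\epsilon$, then $(1+\delta)S$ measurements suffice from the second period on. The leading constants 2 and 1 cannot be lowered. For large $m/S$, the number of lost frames is optimal in order, even among decoders that are told the supports.

## I. Introduction

Compressive sensing (CS) stably recovers every $S$-sparse vector of length $m$ from order $S\log(m/S)$ linear measurements [5], [6]. In applications such as dynamic imaging, one has a sequence of sparse vectors whose support changes slowly. Recursive algorithms such as LS-CS [3] and modified-CS [2] use this structure to try to work with fewer measurements. See [4] for a review.

Zhan and Vaswani [1] proved that modified-CS is stable over time, even when the support changes in every frame. Their result is a worst-case one: given the matrices, it covers every admissible signal and noise sequence, forever. It has three requirements:

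- the initial support is recovered from extra measurements;
- at most $S_a$ nonzero entries are small;
- every matrix has the restricted isometry property (RIP) of order $S+6S_a$.

The last requirement forces order $S\log(m/S)$ measurements, so the proved saving over ordinary CS is a constant factor.

The simulations in [1] also show a clear improvement when the matrix varies with time. Their theorems do not capture this, because they depend only on the worst isometry constant among the matrices. This raises the question studied here: *how much can a fixed, publicly known cycle of matrices save in the worst case?*

A matrix with $O(S)$ rows is badly conditioned on many supports when $m\gg S$. However, one support can be bad for only $O(\log(m/S))$ members of a random cycle, and a slowly changing support has no time to move to new bad supports within a period. The difficulty is to use this in an efficient causal decoder. The decoder does not know the support, the signal values may be chosen to mislead it, and its own state depends on the matrices.

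### A. Contributions

Call a frame *$K$-lost* if its reconstruction error exceeds $K\epsilon$, and let $\ell:=\log(em/S)$. All our positive results assume that $\epsilon$ is known. None needs a special start.

1. With $L\le S/S_a$ Gaussian matrices of $n\ge C(S+\log m)$ rows, a weighted $\ell_1$ algorithm has error at most $7.5\epsilon$ in all but $O(S\ell/n)$ frames per period (Corollary 3.2). This follows from a more general result for $k$-sparse signals whose supports lie in an unknown pool of $s$ indices (Theorem 3.1).
2. With a designed schedule and $C\ell\le L\le cS/S_a$, we need only $(2+\delta)S$ rows to lose at most $C\ell$ frames per period. Signal values are arbitrary (Theorem 3.3).
3. Under the small-entries condition of [1], and for the same range of $L$, we need only $(1+\delta)S$ rows. From the second period on, the same bound on lost frames holds, and the support error is $O(LS_a)$ in *every* frame (Theorem 4.1).
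4. Fewer than $2S$ rows cannot work in the second setting, and fewer than $S$ cannot work in the third. With $O(S)$ rows, bounded columns, fixed $K$ and large $m/S$, a loss of $\Omega(\min(\ell,L))$ frames per period is unavoidable (Theorem 5.1).

In items 2 and 3, the constants $c,C,K$ depend only on $\delta$. Our constants are large, and we make no claim of practical efficiency.

### B. Notation

We write $[1,m]=\{1,\dots,m\}$. For an index set $\mathcal T$, $v_{\mathcal T}$ is a subvector, extended by zeros when convenient, and $G_{\mathcal T}$ is a column submatrix. The Euclidean and spectral norms are $\|\cdot\|$, the transpose is $G^\top$, and $a_+=\max(a,0)$. Logarithms are natural. A *Gaussian matrix* with $n$ rows has independent $N(0,1/n)$ entries.

### C. Problem Definition

For $t=1,2,\dots$ we observe
$$y_t=A_tx_t+w_t,\qquad \|w_t\|\le\epsilon, \tag{1}$$
where $A_t$ is $n\times m$ and $x_t$ has support $\mathcal N_t$. The schedule has *period* $L$ if $A_{t+L}=A_t$. The periods are the frames $1,\dots,L$, then $L+1,\dots,2L$, and so on. Let $1\le S_a\le S\le m$.

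**Signal Assumption 1.** For all $t$, $|\mathcal N_t|\le S$. Between consecutive frames, at most $S_a$ indices enter the support and at most $S_a$ leave it.

**Signal Assumption 2.** Signal Assumption 1 holds, and each $x_t$ has at most $S_a$ nonzero entries of magnitude at most $15\epsilon$.

Signal Assumption 2 is the signal hypothesis of [1, Theorem 3.2]. Our decoders compute $\hat x_t$ from $y_t$ and a state of $O(m)$ numbers.

**Remark 1.1 (Order of quantifiers).** The schedule is chosen first. Signals and noise may then depend on the whole schedule and on the decoder. Probabilities refer only to the one-time draw of the schedule.

### D. Other Related Work

For one support estimate that is independent of a Gaussian matrix, about $S+S_a\log m$ measurements suffice, up to constants [7], [8], [9]. The version of [9] that is uniform over support estimates again needs order $S\log(m/S)$. Other dynamic methods use fresh random matrices with a prediction of the signal [10], a model for the signal dynamics [11], [12], or several snapshots per frame [13].

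Over one period, our problem is joint sparse recovery with a different matrix for each signal. The guarantees of [14], [15] exploit randomness of the signal values. Here the values are adversarial and each signal is decoded on arrival.

Several of our tools are known:

- The convex program is a weighted square-root lasso [16]. We bound its support by an upper isometry estimate, as in [17], and count supports by weighted size, as in [18].
- Charging each failure to progress in learning is the mistake-bound method [19].
- Hashing followed by list recovery is used for sparse recovery in [20], [21]. Small optimal inner codes with a low-redundancy outer code appear in [22].
- Families of linear maps of which few fail on any given subspace appear in [23].
- Our bound on unavoidable losses adapts the usual packing argument [6], [24].

### E. Paper Organization

Sec. II gives the algorithms and a bound for a single frame. Sec. III gives results with no assumption on signal values. Sec. IV treats Signal Assumption 2. Necessary conditions are in Sec. V and conclusions in Sec. VI. Proofs are in the Appendix.

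## II. Pool-CS and Hash-Pool-CS for Recursive Reconstruction

### A. Pool-CS

Suppose that the signals of one period are $k$-sparse and that their supports lie in an unknown *pool* $\mathcal N$ of size at most $s$. Up to $E$ frames may violate this assumption arbitrarily. The matrices $G_1,\dots,G_L$ have $n$ rows. Set
$$\ell_0=\log(es/k),\qquad \ell_1=\log(em/k),\qquad b=10^{-5}n,\qquad \Lambda=10^8\ell_1+En/s .$$

Like modified-CS, the algorithm penalizes a set $\mathcal T_t$ less than its complement. It builds this set from the residuals of frames in which the fit is poor.

**Algorithm 1 (Pool-CS).** Set the scores $\pi_i=0$ for all $i$. For $t=1,\dots,L$, do the following.

1. *Weights.* Let $\mathcal T_t=\{i:\pi_i\ge\Lambda\}$. Set $\omega_i=\sqrt{\ell_0/b}$ on $\mathcal T_t$ and $\omega_i=\sqrt{\ell_1/b}$ elsewhere.
2. *Reconstruct.* Output a minimizer $\hat x_t$ of
$$\|y_t-G_t\beta\|+\sum_i\omega_i|\beta_i| . \tag{2}$$
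3. *Update.* Let $\rho=y_t-G_t\hat x_t$. If $\|\rho\|>6\epsilon$, call $t$ an *update frame*. In that case, compute $v=G_t^\top\rho/\|\rho\|$ and add $(nv_i^2-16\ell_0)_+$ to each $\pi_i$.

As usual, we assume that convex programs are solved exactly. We will require
$$n\ge C_0\big(k\ell_0+\log(mL)\big), \tag{3}$$
where $C_0$ is a sufficiently large absolute constant.

### B. Pool-CS error bound at time $t$

**Definition 2.1.** Frame $t$ is *good for* $\mathcal W\subseteq[1,m]$ if
$$\|(G_t)_{\mathcal U}^\top(G_t)_{\mathcal U}-I\|\le0.1$$
for every $\mathcal U=\mathcal U_0\cup\mathcal U_1$ with $\mathcal U_0\subseteq\mathcal W$, $|\mathcal U_0|\le3b/\ell_0$ and $|\mathcal U_1|\le2b/\ell_1$.

In a good frame, the algorithm either succeeds or makes progress.

**Lemma 2.2.** Consider Algorithm 1 and assume (3). Let $y_t=G_tx_t+w_t$ with $|\mathcal N_t|\le k$ and $\|w_t\|\le\epsilon$. Suppose that frame $t$ is good for some $\mathcal W\supseteq\mathcal N_t\cup\mathcal T_t$.

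1. If $t$ is not an update frame, then $\|x_t-\hat x_t\|\le7.5\epsilon$.
2. If $t$ is an update frame, then the scores on $\mathcal N_t\setminus\mathcal T_t$ grow by at least $n/8$ in total.

*Proof:* See Appendix B.

### C. Hash-Pool-CS

The constant in (3) is large. To reach $(2+\delta)S$ rows, we first estimate most entries by hashing and apply Pool-CS only to the remainder.

The construction uses a small constant $\eta$ and large integers $Q,\mu$, all depending only on $\delta$. They are fixed in Appendix D. Put
$$\kappa=\lceil\eta S\rceil,\quad r=\lfloor\delta S/4\rfloor,\quad B=\lceil S/\mu\rceil,\quad q=Q\mu,\quad d=\lceil(1+\delta/4)\mu\rceil .$$

There are $R=Bq$ *cells*, arranged in $B$ *buckets* of $q$ cells. For $t\le L$, choose all values of $h_t:[1,m]\to[1,R]$ independently and uniformly. Define the cell sums $(\Phi_tx)_a=\sum_{i:h_t(i)=a}x_i$.

Let $V$ be a $2d\times q$ Vandermonde matrix with distinct real nodes and columns scaled to unit norm. Let $\sigma>0$ be the least singular value among its maximal square submatrices. With independent $r\times m$ Gaussian matrices $G_t$, set
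$$A_t=\begin{bmatrix}(I_B\otimes V)\Phi_t\\ G_t\end{bmatrix}. \tag{4}$$
Write $y_t^{(1)},y_t^{(2)}$ for the two blocks of $y_t$. Let
$$\epsilon_1=2\epsilon/\sigma,\qquad \epsilon_2=\epsilon+120\epsilon_1/\sqrt{\delta\eta}.$$
The integer $D=O_\delta(\ell)$ below is also fixed in Appendix D.

**Algorithm 2 (Hash-Pool-CS).** At the start of each period, set all vote counts to zero and restart Pool-CS. In each frame, do the following.

1. *Decode buckets.* In each bucket, find the $d$-sparse vector whose image under $V$ best fits that bucket's part of $y_t^{(1)}$. Stack the results as $\hat u_t\in\mathbb R^R$.
2. *Assign.* Let $\mathcal C_t$ be the set of indices with at least $D$ votes. Put $(\tilde x_t)_i=(\hat u_t)_{h_t(i)}$ for $i\in\mathcal C_t$, and zero elsewhere.
3. *Vote.* A cell $a$ is *loud* if $a\notin h_t(\mathcal C_t)$ and $|(\hat u_t)_a|>\epsilon_1/\sqrt\kappa$. If at least $4\kappa$ cells are loud, call $t$ a *voting frame*. In that case, give one vote to every index in the first $4\kappa$ loud cells.
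4. *Correct.* Feed $y_t^{(2)}-G_t\tilde x_t$ to Pool-CS, with $k=6\kappa$, $s=\min(52S,m)$, $E=3SD/\kappa$ and noise bound $\epsilon_2$. Add its output to $\tilde x_t$ to get $\hat x_t$.

Step 1 consists of $O(S)$ problems of constant size. Each frame therefore costs one second-order cone program and $O_\delta(Sm)$ further arithmetic operations.

## III. Stability Results without Signal Value Assumptions

### A. Result for Pool-CS

**Theorem 3.1.** Consider Algorithm 1 with $1\le k\le s\le m$ and $E\ge0$. Let $G_1,\dots,G_L$ be independent Gaussian matrices satisfying (3). With probability at least $1-2e^{-s\ell_1}$, the following holds for all $\epsilon\ge0$, all sets $\mathcal N$ and all inputs $y_1,\dots,y_L$. If

1. *(pool size)* $|\mathcal N|\le s$, and
2. *(regular frames)* all but at most $E$ frames are *regular*, meaning that $y_t=G_tx_t+w_t$ with $\mathcal N_t\subseteq\mathcal N$, $|\mathcal N_t|\le k$ and $\|w_t\|\le\epsilon$,

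then all but at most $C_0(E+s\ell_1/n)$ frames are regular and satisfy $\|x_t-\hat x_t\|\le7.5\epsilon$.

*Proof:* See Appendix C.

**Corollary 3.2.** There is an absolute constant $C$ such that the following holds. Use $L\le S/S_a$ independent Gaussian matrices periodically, with $n\ge C(S+\log m)$, and restart Algorithm 1 in each period. With probability at least $1-2e^{-S\ell}$, every sequence satisfying (1) and Signal Assumption 1 has at most $CS\ell/n$ frames per period that are $7.5$-lost.

*Proof:* The supports of one period have a union of size at most $S+LS_a\le2S$. Apply Theorem 3.1 with $k=S$, $s=\min(2S,m)$ and $E=0$. The same event serves all periods. ∎

### B. Result for Hash-Pool-CS

**Theorem 3.3.** For each $\delta\in(0,1]$ there are constants $c,C,K>0$ such that the following holds. Consider the schedule (4) and Algorithm 2. If

1. *(period and support change)* $C\ell\le L\le cS/S_a$, and
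2. *(algorithm parameters)* the parameters are set as in Appendix D,

then $n\le(2+\delta)S$. Moreover, with probability at least $1-e^{-cS}$:

1. every column of every $A_t$ has norm at most 3;
2. for every sequence satisfying (1) and Signal Assumption 1, and in every period, $\|x_t-\hat x_t\|\le K\epsilon$ in all but at most $C\ell$ frames.

*Proof:* See Appendix E.

### C. Discussion

Taking $L=\lfloor cS/S_a\rfloor$ makes the fraction of lost frames $O_\delta(S_a\ell/S)$. This tends to zero when $S_a=o(S/\ell)$. If a fixed fraction $\gamma$ may be lost, a period of $\lceil C\ell/\gamma\rceil$ is enough, provided that it is at most $cS/S_a$.

Corollary 3.2 has the same error constant, 7.5, as [1]. It trades measurements against lost frames, and no frame is lost once $n$ is a sufficiently large multiple of $S\ell$.

In both results each period is decoded from scratch. An abrupt change of support, or a violation of the noise bound, affects only the period in which it occurs.

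## IV. Stability Result with Few Small Entries

### A. Schedule and algorithm

Under Signal Assumption 1, an entry can become negligible in exactly those frames that measure it well. Signal Assumption 2 prevents this for most entries. We can then learn the support by examining a small fraction of the indices in each frame.

Let $p=\lceil4/\eta\rceil$ and form $\lfloor L/p\rfloor$ disjoint groups of $p$ frames. In each group, assign each index independently to a uniformly random frame. Let $P_t$ be the coordinate projection onto the indices assigned to frame $t$, with $P_t=0$ in leftover frames.

Now take $V$ with $d$ rows instead of $2d$, and define $\sigma,\epsilon_1,\epsilon_2$ from this $V$. With further independent $r\times m$ Gaussian matrices $F_t$, set
$$A_t=\begin{bmatrix}(I_B\otimes V)\Phi_t\\ G_t\\ F_tP_t\end{bmatrix}. \tag{5}$$
The numbers $E',M'=O_\delta(\ell)$ below are fixed in Appendix F.

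**Algorithm 3 (Hash-Pool-CS with support scanning).** Initially $\hat{\mathcal N}=\emptyset$. Run two copies of Pool-CS and restart both in each period.

1. *Scan.* Feed the third block of $y_t$ to the first copy, with matrices $F_t$, $k=6\kappa$, $s=\min(52S,m)$, allowance $E'$ and noise bound $\epsilon$. Call its output $\hat z_t$.
2. *Least squares.* In each bucket with at most $d$ cells in $h_t(\hat{\mathcal N})$, fit the first block of $y_t$ by least squares on those cells. Use zero in the other buckets. Call the result $\hat u_t$.
3. *Assign and correct.* Perform steps 2 and 4 of Algorithm 2, using $\hat{\mathcal N}$ in place of $\mathcal C_t$ and the second copy of Pool-CS.
4. *Estimate the support.* At the end of the period, replace $\hat{\mathcal N}$ by the set of $i$ for which $|(\hat z_t)_i|>7.5\epsilon$ in more than $M'$ frames of that period.

### B. Stability result

**Theorem 4.1.** For each $\delta\in(0,1]$ there are constants $c,C,K>0$ such that the following holds. Consider the schedule (5) and Algorithm 3. If

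1. *(period and support change)* $C\ell\le L\le cS/S_a$, and
2. *(algorithm parameters)* the parameters are set as in Appendices D and F,

then $n\le(1+\delta)S$. Moreover, with probability at least $1-e^{-cS}$, all columns have norm at most 3, and every sequence satisfying (1) and Signal Assumption 2 obeys the following in every period after the first:

1. $|\mathcal N_t\setminus\hat{\mathcal N}|\le3LS_a$ and $|\hat{\mathcal N}\setminus\mathcal N_t|\le2LS_a$ in every frame;
2. $\|x_t-\hat x_t\|\le K\epsilon$ in all but at most $C\ell$ frames.

*Proof:* See Appendix F.

## V. Necessary Conditions

### A. Result

**Theorem 5.1.** Let $\epsilon>0$, $K\ge1$ and $2\le S\le m/2$. Fix any sequence of $n\times m$ matrices and any deterministic decoder. The decoder need not be causal or efficient.

1. *(arbitrary values)* If $n<2S$, some sequence satisfying Signal Assumption 1 has $K$-lost frames of upper density at least $1/2$. This holds even if the decoder is told $\mathcal N_1$.
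2. *(few small entries)* If $n<S$, some sequence satisfying Signal Assumption 2 has every frame $K$-lost.
3. *(number of lost frames)* Suppose that all columns have norm at most 3, and that a positive integer $j$ satisfies
$$j<\frac{\lfloor S/2\rfloor\log(m/2S)}{2n\log(1+12K)} .$$
   Then some sequence satisfying Signal Assumption 2 has at least $3j/4$ frames $K$-lost in each successive block of $j+\lceil S/S_a\rceil$ frames. If the schedule has period $L\ge j$, some such sequence with constant support has at least $3j/4$ frames $K$-lost in each period.

Parts 2 and 3 hold even if the decoder is told every $\mathcal N_t$.

*Proof:* See Appendix G.

### B. Discussion

Suppose that $S_a=o(S/\ell)$ and that we ask for a vanishing fraction of lost frames. Then the worst-case measurement threshold is $2S$ for arbitrary values, with or without a known initial support. Under the small-entries condition it is $S$, again with or without a known initial support. So the magnitude condition of [1] is worth exactly a factor of two, and the special start does not change the threshold.

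Now let $n\le3S$, fix $K$, and let $m/S$ be large in terms of $K$. Part 3 then applies with $j$ of order $\ell$. Hence the bound $C\ell$ in Theorems 3.3 and 4.1 is optimal in order, and so is the shortest admissible period. In their range of $S_a$, no schedule, periodic or not, improves the order $S_a\ell/S$ of the lost fraction. Taking $j=1$ shows that losing no frames requires order $S\log(m/S)$ rows.

## VI. Conclusions and Future Work

When $S_a$ is a sufficiently small multiple of $S/\log(em/S)$, a short fixed cycle of matrices removes the logarithmic factor from worst-case recovery of most frames. We determined the leading constant in the number of measurements, and the order of the number of lost frames.

Our error bounds say nothing about the lost frames themselves. The noise gain in Theorems 3.3 and 4.1 grows very quickly as $\delta\to0$, and its best value remains open. We also leave open the best row constant for purely Gaussian schedules, explicit schedules of logarithmic period, and the extension to Fourier measurements.

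## Appendix

### A. Standard facts

**(F1)** Let $G$ be an $n\times u$ Gaussian matrix. Then $\Pr(\|G\|>1+\sqrt{u/n}+\tau)\le e^{-n\tau^2/2}$. For $u<n$, the same bound holds for the event $\sigma_{\min}(G)<1-\sqrt{u/n}-\tau$ [6, Theorem 9.26].

**(F2)** For every $\lambda\ge0$, a set of size $w$ has at most $\exp(a\lambda+we^{-\lambda})$ subsets of size at most $a$. Indeed, their number is at most $e^{a\lambda}(1+e^{-\lambda})^w$.

**(F3)** Consider at most $e^H$ objects. Suppose that each has at most $L$ associated independent events, each of probability at most $e^{-a}/L$, where $a>0$. Then the probability that more than $j$ events occur for some object is at most $e^{H-aj}$. This is a union bound over objects and sets of $\lfloor j\rfloor+1$ events.

### B. Proof of Lemma 2.2

Drop the subscript $t$ from $G,x,\hat x,w,\mathcal T$. Let $\Gamma$ be the support of $\hat x$.

The optimality conditions for (2) give a vector $a$ with $\|a\|\le1$ such that $v=G^\top a$ satisfies
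$$|v_i|\le\omega_i\ \text{ for all } i,\qquad v_i=\omega_i\,\mathrm{sgn}(\hat x_i)\ \text{ for } i\in\Gamma. \tag{6}$$
If $\rho\ne0$, then $a=\rho/\|\rho\|$.

We claim that $\sum_{i\in\Gamma}\omega_i^2\le2$. By (3), each $\omega_i^2\le\ell_1/b\le1/2$. If the claim failed, some $\mathcal U\subseteq\Gamma$ would satisfy $3/2<\sum_{i\in\mathcal U}\omega_i^2\le2$. Then $|\mathcal U\cap\mathcal T|\le2b/\ell_0$ and $|\mathcal U\setminus\mathcal T|\le2b/\ell_1$. Goodness would give $\|v_{\mathcal U}\|^2\le1.1$, contradicting (6).

Since $k\le b/\ell_0$, goodness therefore applies to $\mathcal U=\mathcal N_t\cup\Gamma$. Put $g=x-\hat x$, so that $\rho=Gg+w$.

If $\|\rho\|\le6\epsilon$, then $\|g\|\le7\epsilon/\sqrt{0.9}\le7.5\epsilon$. This proves part 1.

Now let $\|\rho\|>6\epsilon$. From $\|\rho\|\le1.05\|g\|+\epsilon$ we get $\|g\|\ge0.79\|\rho\|$. Also,
$$\|\rho\|\,v_{\mathcal U}=G_{\mathcal U}^\top(Gg+w)=g+\zeta,\qquad \|\zeta\|\le0.1\|g\|+1.05\epsilon .$$
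For $i\in\Gamma\setminus\mathcal N_t$, the numbers $g_i=-\hat x_i$ and $v_i$ have opposite signs, so $|g_i|\le|\zeta_i|$. It follows that $\big\|g-\|\rho\|v_{\mathcal N_t}\big\|\le\|\zeta\|$. Hence
$$\|\rho\|\,\|v_{\mathcal N_t}\|\ge0.9\|g\|-1.05\epsilon\ge(0.711-0.175)\|\rho\| .$$
Thus $\|v_{\mathcal N_t}\|^2\ge1/4$. By (6), the indices in $\mathcal N_t\cap\mathcal T$ contribute at most $k\ell_0/b$ to this sum. Using (3),
$$\sum_{i\in\mathcal N_t\setminus\mathcal T}(nv_i^2-16\ell_0)_+\ \ge\ n\Big(\frac14-\frac{k\ell_0}b\Big)-16k\ell_0\ \ge\ \frac n8 . \qquad∎$$

### C. Proof of Theorem 3.1

Let $M=\Lambda s/n=E+10^8s\ell_1/n$. We first prove two properties of the matrices. The rest of the proof is deterministic.

**Step 1: every $\mathcal W$ with $|\mathcal W|\le1201s$ has at most $M$ frames that are not good for it.**

Fix $\mathcal W$. Apply (F2) with $\lambda=\ell_0$ to count the sets $\mathcal U_0$, and with $\lambda=\ell_1$ to count the sets $\mathcal U_1$. The number of pairs is at most
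$$\exp(3b+1201k)\exp(2b+k)\le e^{6b}.$$
Each union has size at most $5b$. By (F1) with $\tau=0.02$, it violates Definition 2.1 with probability at most $2e^{-20b}$. So a frame fails to be good with probability at most $2e^{-14b}\le e^{-10b}/L$, by (3).

There are at most $e^{1202s\ell_1}$ sets $\mathcal W$, and $10bM\ge10^4s\ell_1$. By (F3), Step 1 fails with probability at most $e^{-s\ell_1}$.

**Step 2: after at most $18M$ updates, on any inputs, fewer than $1200s$ scores have reached $\Lambda$.**

This is trivial if $m<1200s$. Otherwise fix a set $\mathcal J$ of size $J=1200s$ and let
$$Z_t=\max_{\|a\|\le1}\ \sum_{i\in\mathcal J}\big(n(G_t^\top a)_i^2-16\ell_0\big)_+ .$$
The unit sphere has a $1/2$-net $\mathcal E$ with at most $5^n$ points, and the unit ball lies in the convex hull of $2\mathcal E$. The function being maximized is convex, so $Z_t$ is at most its maximum over $2\mathcal E$.

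For fixed $a\in2\mathcal E$, the variables $n(G_t^\top a)_i^2$ are independent copies of $4\xi^2$, with $\xi$ standard normal. Since $\mathbb Ee^{\xi^2/4}=\sqrt2$,
$$\mathbb E\,e^{Z_t/16}\le5^n\big(1+\sqrt2e^{-\ell_0}\big)^J\le5^ne^{Jk/s}.$$

There are at most $e^{J\ell_1}$ sets $\mathcal J$, and at most $(L+1)^{18M}$ sets $\mathcal F$ of at most $18M$ frames. By independence and Markov's inequality, the probability that $\sum_{t\in\mathcal F}Z_t\ge J\Lambda$ for some $\mathcal J,\mathcal F$ is at most
$$\exp\Big(-\frac{J\Lambda}{16}+J\ell_1+\frac{18MJk}{s}+18M\big(n\log5+\log(L+1)\big)\Big).$$
The second and third terms in the exponent are each at most $J\Lambda/64$. The last is at most $36\Lambda s$. So the probability is at most $e^{-1.5\Lambda s}\le e^{-s\ell_1}$.

An update in frame $t$ adds at most $Z_t$ to the total score on $\mathcal J$. This proves Step 2.

**Step 3: counting frames.**

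Assume that both properties hold. Suppose that there are more than $18M$ update frames, and consider the first $\lfloor18M\rfloor+1$ of them. The sets $\mathcal T_t$ used in these frames are nested. By Step 2, the largest one, $\mathcal T^*$, has size below $1200s$. Let $\mathcal W=\mathcal N\cup\mathcal T^*$.

By (6), which holds for every input, one update adds at most $n\ell_1/b\le\Lambda$ to a score. So each index gains less than $2\Lambda$ in total during the frames in which it is outside $\mathcal T_t$. By Lemma 2.2, the number of the considered frames that are regular and good for $\mathcal W$ is therefore at most
$$\frac{2\Lambda s}{n/8}=16M.$$
At most $M$ frames are not good, and at most $E\le M$ are not regular. The total is at most $18M$, a contradiction.

Hence there are at most $18M$ updates. Let $\mathcal W$ now be the union of $\mathcal N$ and all the sets $\mathcal T_t$. It has size at most $1201s$. By Lemma 2.2, every regular frame that is good for $\mathcal W$ and is not an update frame has error at most $7.5\epsilon$. At most $20M$ frames are excluded. ∎

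### D. Parameters and properties of the hashing stage

The condition $C\ell\le L\le cS/S_a$ gives $L\le S$ and $S\ge(C/c)\ell$. We choose $c$ and $C$ last. We may therefore assume that $S$ and $S/\log(mL)$ exceed any given function of $\delta$.

Make the following choices, in order.

1. Choose $\eta\le1/12$ so small that (3) holds with $n=r$, $k=6\kappa$ and $s=\min(52S,m)$. This is possible because $r\ge\delta S/8$ and $k\ell_0=O(\eta\log(1/\eta))S$.
2. Choose an integer $Q\ge4\cdot52^2/\eta$.
3. Choose an integer $\mu\ge1024Q/(\delta^2\eta)$.

For large $S$ we have $QS\le R\le2QS$ and $Bd\le(1+3\delta/8)S$. Thus (4) has $2Bd+r\le(2+\delta)S$ rows, and (5) has $Bd+2r\le(1+\delta)S$ rows.

By (F1), all Gaussian columns have norm at most 2, except with probability $e^{-\Omega(r)}$. In that case all columns of $A_t$ have norm at most 3.

Now let $\mathcal N\subseteq\mathcal W$, with $|\mathcal N|\le(1+\delta/8)S$ and $|\mathcal W|\le52S$. In frame $t$:

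- a bucket is *overloaded* if it receives more than $d$ elements of $\mathcal N$;
- an element of $\mathcal W$ *collides* if it shares its cell with another element of $\mathcal W$;
- $Y_t$ is the number of cells in overloaded buckets plus the number of colliding elements.

Call the frame *balanced* for $(\mathcal N,\mathcal W)$ if $Y_t\le\kappa$ and $\|(G_t)_{\mathcal W}\|\le30/\sqrt\delta$.

Let $\mathcal D_t$ be the set of elements of $\mathcal W$ that collide or lie in an overloaded bucket. Noncolliding elements occupy distinct cells, so $|\mathcal D_t|\le Y_t$.

**Lemma A.1.** There is an integer $D$ with $57\ell\le D=O_\delta(\ell)$ such that, with probability at least $1-e^{-S}$, every pair $(\mathcal N,\mathcal W)$ as above has at most $D$ unbalanced frames in a period.

*Proof:* Fix the pair. The load of a bucket is binomial with mean at most $(1+\delta/8)\mu$. By Chebyshev's inequality, the bucket is overloaded with probability at most $128/(\delta^2\mu)$. Hence
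$$\mathbb EY_t\le2QS\cdot\frac{128}{\delta^2\mu}+\frac{(52S)^2}{QS}\le\frac\kappa2 .$$
Changing one hash value changes $Y_t$ by at most $q+2$. The bounded differences inequality [25] gives
$$\Pr(Y_t>\kappa)\le\exp\Big(-\frac{\kappa^2}{104S(q+2)^2}\Big).$$
By (F1) with $\tau=\sqrt{2S/r}$, the norm condition fails with probability at most $e^{-S}$. So a frame is unbalanced with probability at most $e^{-c_1S}/L$, for some $c_1=c_1(\delta)\in(0,1]$.

By (F2) there are at most $e^{56S\ell}$ pairs. Apply (F3) with $D=\lceil57\ell/c_1\rceil$. ∎

**Lemma A.2.** With probability at least $1-e^{-S}$, the following holds. For every set $\mathcal F$ of at most $2SD/\kappa$ frames in a period, and all sets $\mathcal B_t$ of $4\kappa$ cells, fewer than $50S$ indices $i$ satisfy $h_t(i)\in\mathcal B_t$ for at least $D$ frames $t\in\mathcal F$.

*Proof:* Fix $\mathcal F$ and the sets $\mathcal B_t$. Different indices qualify independently, each with probability at most
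$$\binom{|\mathcal F|}{D}\Big(\frac{4\kappa}R\Big)^D\le\Big(\frac{8e}Q\Big)^D\le Q^{-D/2}.$$
We have $\binom R{4\kappa}\le(eQ/2\eta)^{4\kappa}\le Q^{8\kappa}$ and $L+1\le Q^\kappa$. So the number of choices of $\mathcal F$ and the $\mathcal B_t$ is at most
$$(1+LQ^{8\kappa})^{2SD/\kappa}\le Q^{18SD}.$$
There are at most $e^{51S\ell}$ sets of $50S$ indices. The failure probability is at most $e^{51S\ell}Q^{18SD-25SD}\le e^{-S}$. ∎

From now on, assume the conclusions of these two lemmas, the column bound, and the conclusion of Theorem 3.1 for the matrices $G_t$ with the parameters of the correction step. Together they fail with probability $e^{-\Omega_\delta(S)}$.

**Lemma A.3.** Fix a period and a set $\mathcal W$ with $|\mathcal W|\le52S$. Suppose that, in all but at most $3SD/\kappa$ frames, $\|(G_t)_{\mathcal W}\|\le30/\sqrt\delta$ and
$$x_t-\tilde x_t=f_t+g_t,\qquad f_t \text{ is } 6\kappa\text{-sparse},\qquad \|g_t\|\le4\epsilon_1/\sqrt\eta, \tag{7}$$
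with $f_t$ and $g_t$ supported in $\mathcal W$. Then only $O_\delta(\ell)$ frames of the period are $K$-lost, for a constant $K=K(\delta)$.

*Proof:* In these frames the input to Pool-CS is $G_tf_t$ plus a vector of norm at most $\epsilon_2$. They are therefore regular, with pool $\mathcal W$. Theorem 3.1 covers all inputs, so it does not matter that $f_t$ and $\mathcal W$ depend on the matrices.

That theorem excludes at most $C_0\big(E+s\log(em/6\kappa)/r\big)=O_\delta(\ell)$ frames. In every other frame,
$$\|x_t-\hat x_t\|\le7.5\epsilon_2+4\epsilon_1/\sqrt\eta,$$
which is a constant multiple of $\epsilon$. ∎

### E. Proof of Theorem 3.3

Fix a period and let $\mathcal N$ be the union of its supports. For $c\le\delta/8$ we have $|\mathcal N|\le(1+\delta/8)S$. Put $u_t=\Phi_tx_t$.

**Bucket errors.** In a bucket that is not overloaded, $u_t$ is $d$-sparse. The fitted vector has residual no larger than the noise in that bucket, and it differs from $u_t$ there by a $2d$-sparse vector. Its error is therefore at most $2/\sigma$ times the norm of that noise.

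Summing squares, $\hat u_t-u_t$ has norm at most $\epsilon_1$ on the union of these buckets. Call one of their cells *inaccurate* if its error exceeds $\epsilon_1/\sqrt\kappa$. At most $\kappa$ cells are inaccurate.

**Number of voting frames.** We claim that there are at most $2SD/\kappa$. If not, consider the first $\lfloor2SD/\kappa\rfloor+1$. By Lemma A.2, the nested sets $\mathcal C_t$ used in these frames lie in a set $\mathcal C^*$ of size below $50S$.

Take one of these frames that is balanced for $(\mathcal N,\mathcal N\cup\mathcal C^*)$. Of its $4\kappa$ selected cells, at most $\kappa$ lie in overloaded buckets and at most $\kappa$ are inaccurate. Each of the others has a nonzero true sum and contains no element of $\mathcal C_t$. So at least $2\kappa$ votes go to $\mathcal N\setminus\mathcal C_t$.

An index receives at most $D$ votes, so there are at most $|\mathcal N|D/(2\kappa)\le SD/\kappa$ such frames. At most $D\le SD/\kappa$ frames are unbalanced. The total is at most $2SD/\kappa$, which proves the claim.

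**The remaining frames.** Let $\mathcal W$ be the union of $\mathcal N$ and all sets $\mathcal C_t$ of the period. By Lemma A.2, $|\mathcal W|\le52S$. All but at most $3SD/\kappa$ frames are balanced for $(\mathcal N,\mathcal W)$ and are not voting frames. Consider such a frame.

The vector $x_t-\tilde x_t$ is supported in $\mathcal W$. Each $i\in\mathcal W\setminus\mathcal D_t$ is the only element of $\mathcal W$ in its cell, so $(u_t)_{h_t(i)}=(x_t)_i$. In particular, $x_t-\tilde x_t$ has norm at most $\epsilon_1$ on $\mathcal C_t\setminus\mathcal D_t$.

Let $\mathcal H_t$ be the set of $i\in\mathcal N\setminus(\mathcal C_t\cup\mathcal D_t)$ with $|(x_t)_i|>2\epsilon_1/\sqrt\kappa$. The cells of these indices are distinct, and each is loud or inaccurate. Hence $|\mathcal H_t|\le5\kappa$.

Let $f_t$ be the restriction of $x_t-\tilde x_t$ to $\mathcal D_t\cup\mathcal H_t$, and let $g_t$ be the rest. Then $f_t$ is $6\kappa$-sparse and
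$$\|g_t\|\le\epsilon_1+2\epsilon_1\sqrt{2S/\kappa}\le4\epsilon_1/\sqrt\eta .$$
This is (7), and Lemma A.3 completes the proof. ∎

### F. Proof of Theorem 4.1

**Scanning.** Fix a set $\mathcal N$ of size at most $2S$. The number of its elements assigned to one frame is binomial with mean at most $\kappa/2$. By the Chernoff bound, it exceeds $\kappa$ with probability at most $e^{-\kappa/6}$.

Call a group *crowded* if this happens in one of its $p$ frames. Different groups are independent, and there are at most $e^{3S\ell}$ sets $\mathcal N$. By (F3), with probability at least $1-e^{-S}$, every such set has $O_\delta(\ell)$ crowded groups. Let $E'=O_\delta(\ell)$ be $p$ times this bound.

Assume this event, and also the conclusion of Theorem 3.1 for the matrices $F_t$. Put
$$M'=C_0\big(E'+s\log(em/6\kappa)/r\big)=O_\delta(\ell).$$
In each period, take the union of the supports as the pool. Then all but at most $M'$ frames satisfy
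$$\|\hat z_t-P_tx_t\|\le7.5\epsilon . \tag{8}$$
Choose $C$ so that $\lfloor L/p\rfloor>2M'$.

**Support errors.** Consider two consecutive periods. Let $\hat{\mathcal N}$ be computed in the earlier one. Let $\mathcal N^-$ and $\mathcal N^+$ be the unions of the supports in the earlier and the later period.

An index of $\hat{\mathcal N}$ exceeds the threshold in at least one frame satisfying (8). Thus $\hat{\mathcal N}\subseteq\mathcal N^-$. If this index is absent from $\mathcal N_t$ in the later period, it was removed during the two periods. This gives at most $2LS_a$ extras.

Now take $i\in\mathcal N^+\setminus\hat{\mathcal N}$. There are two cases.

- The index is absent from some support of the earlier period. Then it was added during the two periods. There are at most $2LS_a$ such indices.
- The index belongs to every support of the earlier period. It is scanned in more than $2M'$ frames. In at least one of them, (8) holds and $|(\hat z_t)_i|\le7.5\epsilon$, so $0<|(x_t)_i|\le15\epsilon$. By Signal Assumption 2, there are at most $LS_a$ such indices.

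Hence $|\mathcal N^+\setminus\hat{\mathcal N}|\le3LS_a$. This proves part 1.

**Reconstruction errors.** Let $\mathcal W=\hat{\mathcal N}\cup\mathcal N^+$. Choose $c$ so small that
$$|\mathcal W|\le S+2LS_a\le(1+\delta/8)S\qquad\text{and}\qquad 3dLS_a\le\kappa .$$
All but at most $D$ frames of the later period are balanced for $(\mathcal W,\mathcal W)$. Consider such a frame.

Let $\mathcal H_t$ consist of the elements of $\mathcal W$ in buckets that are not overloaded but contain an element of $\mathcal N^+\setminus\hat{\mathcal N}$. Then $|\mathcal H_t|\le3dLS_a\le\kappa$.

In every other bucket that is not overloaded, the least squares fit uses at most $d$ cells. These include all cells in which $\Phi_tx_t$ is nonzero. The total error on these buckets is therefore at most $\epsilon/\sigma$.

Each index of $\mathcal W\setminus(\mathcal D_t\cup\mathcal H_t)$ belongs to $\hat{\mathcal N}$, lies in one of these buckets, and does not collide. So $x_t-\tilde x_t$ has norm at most $\epsilon/\sigma$ outside $\mathcal D_t\cup\mathcal H_t$, a set of size at most $2\kappa$. Thus (7) holds, and Lemma A.3 gives part 2. ∎

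### G. Proof of Theorem 5.1

**Part 1.** Take disjoint sets $\mathcal N,\mathcal N'$ of size $S$. We construct two sequences with the same measurements.

Both start with support $\mathcal N$. The first keeps this support. The second moves to $\mathcal N'$ in $\lceil S/S_a\rceil$ steps. During this prefix, take all entries so small that $w_t=-A_tx_t$ is admissible. Both sequences then give $y_t=0$.

In each later frame, since $n<2S$, there is a vector $z_t\in\ker A_t$ supported in $\mathcal N\cup\mathcal N'$ with $\|z_t\|=3K\epsilon$. Put
$$x_t=(z_t)_{\mathcal N}+\gamma_t\mathbf 1_{\mathcal N},\qquad x_t'=-(z_t)_{\mathcal N'}+\gamma_t\mathbf 1_{\mathcal N'} .$$
For sufficiently small $\gamma_t>0$, the supports are exactly $\mathcal N$ and $\mathcal N'$, admissible noise cancels the terms in $\gamma_t$, and $\|x_t-x_t'\|>2K\epsilon$. The measurements agree, so each such frame is $K$-lost for at least one sequence. For one of the two, the lost frames have upper density at least $1/2$.

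**An observation for parts 2 and 3.** Fix a sequence of supports of size $S$ that obeys Signal Assumption 1. Call frame $t$ *weak* if some $z$ supported in $\mathcal N_t$ satisfies $\|A_tz\|<\|z\|/K$. Rescale this vector so that $\|z\|>K\epsilon$ and $\|A_tz\|\le\epsilon$.

The signals $\lambda_t\mathbf 1_{\mathcal N_t}\pm z$, with noise $\mp A_tz$, give the same measurement. For large $\lambda_t$, both have support $\mathcal N_t$ and no small entries. In frames that are not weak, use a large multiple of $\mathbf 1_{\mathcal N_t}$.

The decoder's entire input, including the supports, is then independent of the signs. The signs can therefore be chosen so that every weak frame is $K$-lost.

**Part 2.** If $n<S$, every frame is weak for any support of size $S$.

**Part 3.** Take any $j$ frames and stack their matrices as $\bar A$. Let $k=\lfloor S/2\rfloor$. There are at least $(m/4k)^{k/2}$ subsets of $[1,m]$ of size $k$ with pairwise intersections smaller than $k/2$ [6, Lemma 10.12].

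On each subset, averaging over signs gives a $\pm1$ vector whose image under $\bar A$ has norm at most $3\sqrt{jk}$. By a volume comparison, a ball of this radius in $\mathbb R^{jn}$ holds at most $(1+12K)^{jn}$ points with pairwise distances above $\sqrt{jk}/(2K)$. The assumption on $j$ makes this number smaller than $(m/4k)^{k/2}$.

So two of the signed vectors have a difference $z$ that is $S$-sparse, has $\|z\|^2\ge k$, and satisfies
$$\sum_t\|A_tz\|^2\le\frac{j\|z\|^2}{4K^2},$$
where the sum runs over the $j$ frames. At least $3j/4$ of them are therefore weak for any support containing that of $z$.

For a periodic schedule, apply this to the first $j$ frames and keep one such support forever. For a general schedule, apply it to the last $j$ frames of each block, and use the first $\lceil S/S_a\rceil$ frames of the block to move the support into place. ∎
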